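# Sharp Nuisance Dependence in Learning Personalized Two-sided Dose Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized dose interval collects the doses at which a patient attains a favorable outcome with a prescribed probability. Park, Chen and Yu (2023) estimate it with excess risk of order $N^{-\beta/(2\beta+d)}+\delta_\mu\delta_e$. Here $\beta$ is the Besov smoothness of the endpoints, $d$ is the number of covariates, and $\delta_\mu,\delta_e$ are the errors of the estimated dose-probability curve and propensity score. We determine the minimax excess risk as a joint function of $N$, $\delta_\mu$ and $\delta_e$. In their model it is polynomially smaller than their bound, and it does not involve $\delta_e$. If the curve has smoothness $s>1$ in the dose and crosses the target level with nonzero slope, both errors matter, but not through their product. An estimator built from a new anchored score attains this second rate without knowing either error. Upper and lower bounds agree up to constants, except at finitely many values of $d/\beta$, where they agree up to logarithms.

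## 1 Introduction

Many treatments aim to keep a clinical measurement inside a target range. With warfarin, for example, too small a dose fails to prevent clots and too large a dose causes bleeding. The acceptable doses then form an interval that varies from patient to patient. Li (2018) and Chen, Li and Yu (2022) formalized it as the probability dose interval (PDI). Park, Chen and Yu (2023), hereafter PCY, learn both endpoints jointly from observational data with a doubly robust loss. With $\rho=d/\beta$, their Theorem 1 bounds the excess risk by

$$
O_P\big(N^{-1/(2+\rho)}+\delta_\mu\delta_e\big).\tag{1}
$$

Their Theorem 4.2 gives the same bound for the squared endpoint error under a slope condition.

Work on classification suggests that the first term can be improved. For Hölder boundaries and a quadratic margin, the optimal exponent is $2/(3+\rho)$ (Mammen and Tsybakov, 1999; Tsybakov and van de Geer, 2005). For linear thresholds, smoothing gives faster rates when the thresholded variable has a smooth conditional density (Horowitz, 1992; Feng, Ning and Zhao, 2022), and a first-stage regression can have a similar effect (Gao and Xu, 2020). In our problem that density is the propensity score, which is unknown and may be rough.

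The second term looks harder to improve. When only the error sizes of the nuisance estimates are known, their product is unavoidable for the average treatment effect and related functionals (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). Refinements of this theory, such as Bonvini et al. (2024) and Gu et al. (2026), concern scalar parameters. Bonvini, Kennedy and Keele (2023) obtain minimax rates for causal level sets, but with a binary treatment and Hölder nuisances.

This paper finds the sharp replacement for (1). Theorem 1 treats the model of PCY. Theorem 2, our main result, adds their slope condition and allows any smoothness $s\ge1$ in the dose. Put $\theta=(2s-2)/(2s+1)$. When $2\theta<\rho<2-2\theta$, the minimax risk in Theorem 2 has order

$$
\min\Bigg\{\delta_\mu^{\frac{4s}{2s+1}},\ \ N^{-\frac{2}{2+1/s+\rho}}+\min\bigg[\Big(\frac{\delta_\mu^{\theta}}{N}\Big)^{\frac{2}{3+\rho}},\ \Big(\frac{\delta_\mu^{2\theta}\delta_e^2}{N}\Big)^{\frac{2}{4+\rho}}\bigg]\Bigg\}.\tag{2}
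$$

For general $\rho$, it is the value of an explicit optimization in two variables. To our knowledge, this joint dependence on the two errors is new. It arises because the curve takes a known value at an endpoint, so an outcome model is needed only for the increments of the curve near that point.

## 2 Preliminary

We observe $N\ge4$ independent copies of $O=(R,A,X)$. Here $X\in[0,1]^d$ is a covariate, $A\in[0,1]$ is the dose, and $R$ indicates a favorable outcome. Let $e^*(a\mid x)$ be the conditional density of $A$, and let $\mu^*(a,x)=\Pr(R=1\mid A=a,X=x)$. Fix a level $\alpha\in(0,1)$ and write $g=\mu^*-\alpha$.

**Assumption 1** (Identification). The potential outcomes satisfy $R=R^{(A)}$, and each $R^{(a)}$ is independent of $A$ given $X$.

**Assumption 2** (Positivity). $0<c_e\le e^*\le C_e$.

**Assumption 3** (Hormesis). For some $c_\mu>0$ and all $x$, we have $g(0,x)<-c_\mu$, $g(1,x)<-c_\mu$ and $\max_a g(a,x)>c_\mu$.

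**Assumption 4** (Connected PDI). For all $x$, $g(\cdot,x)$ is $L$-Lipschitz and $\{a:g(a,x)\ge0\}$ is an interval $I^*(x)=[f_L^*(x),f_U^*(x)]$.

These are the assumptions of PCY with uniform constants. We also state an upper bound on $e^*$, which they use in their Appendix B.3.2. Note that $I^*(x)\subseteq[a_0,1-a_0]$ with $a_0=c_\mu/L$.

A rule $I$ assigns a closed subinterval of $[0,1]$ to each $x$. Its risk in PCY equals $\mathrm E_X\int_{I(X)}\{\alpha-\mu^*(a,X)\}\,da$, so its excess risk is

$$
\mathcal E(I)=\mathrm E_X\int_{I(X)\triangle I^*(X)}|g(a,X)|\,da .
$$

For two intervals, put $D([\ell,u],[\ell',u'])=\max(|\ell-\ell'|,|u-u'|)$. For rules, $D$ is evaluated pointwise in $x$.

Two function classes are needed. The Besov ball $\mathcal B\subset B^\beta_{1,\infty}$ consists of the functions on $[0,1]^d$ with $\|f\|_1+\sup_{y>0}y^{-\beta}\varpi(f,y)\le M$, where $\varpi$ is the $L_1$ modulus of smoothness of order $\lfloor\beta\rfloor+1$. For $s\ge1$ and $k=\lceil s\rceil-1$, the Hölder ball $\Sigma_s$ consists of the maps $[0,1]\to[0,1]$ whose derivatives of orders $1,\dots,k$ are bounded by $L$ and whose $k$th derivative is $(s-k)$-Hölder with constant $L$.

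As in the cross-fitted analysis of PCY, the estimates $\hat\mu$ and $\hat e$ come from an independent sample and are treated as fixed. We truncate them to $[0,1]$ and $[c_e,C_e]$. Constants $c,C>0$, and those implicit in $\asymp$, may depend on the fixed model parameters but never on $N,\delta_\mu,\delta_e$. We set $1/0=\infty$ and $0^0=1$.

## 3 Methodology

The estimators below use the following slope constants, formalized in (R3): $|g|$ grows with slope at least $\underline L$ within distance $\mathfrak b$ of each endpoint. The estimator of Section 3.3 does not need them.

### 3.1 Indirect Method

For each $x$, let $\tilde\mu(\cdot,x)$ be the $L_2[0,1]$ projection of $\hat\mu(\cdot,x)$ onto the compact convex set $\Sigma_s$. The indirect rule with tolerance $t$ is

$$
\tilde I_t(x)=\text{the convex hull of }\{a:\tilde\mu(a,x)\ge\alpha+\underline Lt/2\},
$$

or $[0,1]$ if that set is empty.

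### 3.2 Construction of the Candidate Rules

The direct methods search finite sets of rules. A set is indexed by a tolerance $t$ and by the fraction $v$ of the population on which that tolerance may be missed. For $(t,v)\in(0,1]^2$, define

$$
\mathrm{Ent}(t,v)=\begin{cases}t^{-\rho},&\rho\le1,\\ t^{-\rho}v^{1-\rho}\log(e/v),&\rho>1.\end{cases}
$$

**Lemma 1.** *There is a map $\Pi_{t,v}$ on $\mathcal B$ such that*

$$
\int|f-\Pi_{t,v}f|\,\mathbf 1\{|f-\Pi_{t,v}f|>t\}\,dx\le Cvt\qquad(f\in\mathcal B).
$$

*Its range has log-cardinality at most $C\,\mathrm{Ent}(t,v)$, with an extra factor $\log^4(e/v)$ if $\rho=1$.*

A pair of functions defines a rule by truncating both to $[a_0,1-a_0]$ and sorting them. This operation does not increase the maximum distance between pairs. Let $\mathcal N_{t,v}$ be the set of rules obtained from the range of $\Pi_{t,v}$.

### 3.3 Empirical Risk Minimization Without the Propensity Score

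The loss $(\alpha-R)\mathbf 1\{A\in I(X)\}$ has its expectation minimized at $I^*$ for every positive $e^*$. This is the usual invariance of an optimal rule under reweighting (see Kallus, 2021). We modify this loss so that it relies on $\hat g=\hat\mu-\alpha$ where $|\hat g|$ exceeds a threshold $m\in(0,1]$. Define

$$
\mathrm{cost}(I,x)=\int_{I\triangle\{a:\hat g(a,x)>0\}}|\hat g|\,\mathbf 1\{|\hat g|>m\}\,da,
\qquad
\mathrm{pen}(I,x)=\min_{I'}\{\mathrm{cost}(I',x)+mD(I,I')\}.
$$

The minimum is over closed subintervals of $[0,1]$, and $I^\sharp$ denotes a measurable minimizer. The loss is

$$
\mathcal L(I;O)=(\alpha-R)\,\mathbf 1\{|\hat g(A,X)|\le m,\ A\in I(X)\}+\mathrm{pen}(I(X),X).
$$

Let $\check I$ minimize the average loss over a finite set of rules, and put $\hat I_{\rm ERM}=\check I^\sharp$. Appendix B.3 specifies $m$ and this set. When $\delta_\mu=1$ we take $m=1$, and neither nuisance estimate is used.

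### 3.4 The Anchored Score and Pairwise Comparisons

Choose a bounded kernel $K$ supported on $[-1,1]$ whose integral is one, whose moments of orders $1,\dots,k$ vanish, and whose negative part has integral at most $(c_e/C_e)^2/2$ (Appendix A.2). Write $K_h=h^{-1}K(\cdot/h)$. The score anchored at a dose $z$ is

$$
S_h(z;O)=K_h(A-z)\,\frac{R-\alpha-\{\tilde\mu(A,X)-\tilde\mu(z,X)\}}{\hat e(A\mid X)}.
$$

The usual kernel doubly robust score (see Kallus and Zhou, 2018) adds the fitted value outside the inverse weight. Here it appears inside, so only increments of $\tilde\mu$ enter.

Fix $t$. For $I=[\ell,u]$, define

$$
\sigma_I(z)=\begin{cases}1,&\ell+2t\le z\le u-2t,\\-1,&z\le\ell-2t\ \text{ or }\ z\ge u+2t,\\0,&\text{otherwise.}\end{cases}
$$

The *probes* of $I$ are the points $\ell\pm2t$ and $u\pm2t$. A probe $z$ of $I$ or of $I'$ is *contested* if $\sigma_I(z)\sigma_{I'}(z)=-1$. For two rules, put $G(I,I')=\{x:D(I(x),I'(x))\ge4t\}$ and

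$$
W(I,I';O)=\mathbf 1\{X\in G(I,I')\}\sum_{z\text{ contested at }X}\sigma_{I(X)}(z)\,S_h(z;O).
$$

Then $W(I,I')=-W(I',I)$, and positive values favor $I$.

Split the sample into halves, with empirical averages $\mathbb P_1$ and $\mathbb P_2$. Let $t_0=\min(\mathfrak b/3,a_0/4)$. We use the grids $\{t_j=2^{-j}t_0\}$ and $\{v=2^{-j}\}$, where $0\le j\le\lceil\log_2N\rceil$. Put $\overline{\rm Ent}=\mathrm{Ent}+\log N$ if $\rho\ne1$, and $\overline{\rm Ent}=\mathrm{Ent}\cdot\log^4N$ if $\rho=1$. Finally, let

$$
h_0(t,v)=\overline{\rm Ent}(t,v)/(Nvt^2).
$$

**Algorithm 1.** Fix a sufficiently small $c_1\le a_0/2$, and then a sufficiently large $C_2$.

1. For each grid pair $(t,v)$ with $h_0>1$, set $\hat I_{t,v}=\tilde I_t$. For each other pair, take $h=c_1h_0$ and let $\hat I_{t,v}$ minimize over $I\in\mathcal N_{t,v}$ the criterion
$$\max\{\mathbb P_1G(I,I'):I'\in\mathcal N_{t,v},\ \mathbb P_1W(I,I')\le0\}.$$
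2. For each $t$, set $\hat I_t=\hat I_{t,v}$ for the smallest grid value $v$ such that
$$\mathbb P_2\{D(\hat I_{t,v},\hat I_{t,v'})>10t\}\le C_2(v'+N^{-1}\log N)\quad\text{for all grid values }v'\ge v.$$
3. At each $x$, return $\hat I(x)=\hat I_{t_j}(x)$ for the largest $j$ such that $D(\hat I_{t_i}(x),\hat I_{t_{i-1}}(x))\le45t_i$ for all $1\le i\le j$.

Step 1 follows the test-based estimation of Birgé (2006). Steps 2 and 3 apply the principle of Lepski (1991). No step uses $\delta_\mu$ or $\delta_e$.

## 4 Theoretical Properties

Let $N^{-1/2}\le\delta_\mu\le1$ and $\delta_e\ge0$. We begin with two regularity conditions.

- **(R1)** $X$ has a density bounded by $\bar p$, and $f_L^*,f_U^*$ agree $P_X$-almost surely with members of $\mathcal B$.
- **(R2)** $\|\hat\mu-\mu^*\|_{L_2(P)}\le\delta_\mu$ and $\|\hat e-e^*\|_{L_2(P)}\le\delta_e$.

These correspond to (RC3)–(RC5) of PCY, where $\delta_\mu\asymp N^{-r_\mu}$ and $\delta_e\asymp N^{-r_e}$ with high probability. We need neither their (RC2) nor smoothness of the rule that is optimal under the estimated nuisances. The choice $(\delta_\mu,\delta_e)=(1,C_e)$ makes (R2) vacuous.

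Let $\mathcal P$ be the set of triples $(P,\hat\mu,\hat e)$ satisfying Assumptions 1–4, (R1) and (R2). Define $\mathfrak M(\mathcal P)=\inf_{\hat I}\sup_{\mathcal P}\mathrm E\,\mathcal E(\hat I)$, where $\hat I$ may use the sample and both nuisance estimates. The lower bounds require the fixed constants to leave room for perturbation, as specified at the start of Appendix B.5. Put

$$
\varphi=\sup\Big\{\kappa vt^2:\ (\kappa,t,v)\in(0,1]^3,\ \ \kappa^2vt^3\le\min\big(\delta_\mu^2,\ \mathrm{Ent}(t,v)/N\big)\Big\}.
$$

**Theorem 1.** *If $\rho\notin\{1,3\}$, then*

$$
c\,\varphi\le\mathfrak M(\mathcal P)\le\sup_{\mathcal P}\mathrm E\,\mathcal E(\hat I_{\rm ERM})\le C\varphi .
$$

*If $\rho\in\{1,3\}$, the same holds with a factor $\log^4N$ on the right. Moreover,*

$$
\varphi\asymp\begin{cases}
N^{-1/2},&\rho\le1,\\
\min\{N^{-2/(3+\rho)},\ \delta_\mu^{1-1/\rho}N^{-1/(2\rho)}\},&1<\rho<3,\\
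(N^{-1}\log N)^{1/\rho},&\rho\ge3\text{ and }\delta_\mu=1.
\end{cases}\tag{3}
$$

Since $\min\{1/2,\,2/(3+\rho),\,1/\rho\}>1/(2+\rho)$, Theorem 1 improves (1) by a power of $N$ for every $\beta$ and $d$. This holds even when both nuisance estimates are inconsistent. A good outcome model can help further. For $\rho=2$ and $\delta_\mu=N^{-1/3}$, the rate is $N^{-5/12}$, whereas (1) is at best $N^{-1/4}$.

The propensity score becomes useful when the curve is smoother. We add two conditions.

- **(R3)** $f_U^*-f_L^*\ge2\mathfrak b$, and $|g(a,x)|\ge\underline L|a-f(x)|$ whenever $f\in\{f_L^*,f_U^*\}$ and $|a-f(x)|\le\mathfrak b$.
- **(R4)** $\mu^*(\cdot,x)\in\Sigma_s$ for all $x$.

Condition (R3) follows from (RC6) of PCY, and (R4) adds nothing when $s=1$. Let $\mathcal P_s\subseteq\mathcal P$ be the resulting model. It places no smoothness on $e^*$, and none on $\mu^*$ in $x$ beyond that of the endpoints. Put

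$$
\lambda(v)=\min(1,\delta_\mu^2/v)^{\theta/2}.
$$

**Lemma 2.** *In the model $\mathcal P_s$, let $0<h\le a_0/2$ and $z\in[a_0/2,1-a_0/2]$. Then*

$$
\big|\mathrm E\{S_h(z;O)\mid X=x\}-w(z,x)g(z,x)\big|\le B_h(x),\qquad c\le w(z,x)\le C,
$$

*where $B_h$ does not depend on $z$. For every set $G$ with $P_X(G)\ge v>0$,*

$$
\mathrm E\{B_h(X)\mid X\in G\}\le C\min\Big\{(\delta_\mu^2/v)^{\frac s{2s+1}},\ \ h\lambda(v),\ \ h^s+\lambda(v)\delta_e\sqrt{h/v}\Big\}.\tag{4}
$$

The last term decreases with $h$. For the usual doubly robust score, the Cauchy–Schwarz inequality gives $\delta_\mu\delta_e/(vh)$ instead. The last two bounds in (4) keep the bias of order $t$ up to the bandwidth

$$
h^*(t,v)=\min\bigg\{t^{1/s},\ \max\Big(\frac t{\lambda(v)},\ \frac{vt^2}{\lambda(v)^2\delta_e^2}\Big)\bigg\}.
$$

Define

$$
\mathcal U=\big\{(t,v)\in(0,1]^2:\ vt^{2+1/s}\le\delta_\mu^2,\ \ Nvt^2h^*(t,v)\le\mathrm{Ent}(t,v)\big\},
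\qquad\psi_s=\sup_{\mathcal U}vt^2 .
$$

A pair $(t,v)$ represents endpoint shifts of size $t$ on a subpopulation of mass $v$. The first inequality says that $\hat\mu$ cannot resolve these shifts, and the second says that the sample cannot.

**Theorem 2.** *Let $s\ge1$, and let $\hat I$ be the output of Algorithm 1. If $\rho\notin\{1,\,2,\,3,\,2\theta,\,2-2\theta,\,3-\theta,\,2+1/s\}$, then*

$$
c\,\psi_s\le\mathfrak M(\mathcal P_s)\le\sup_{\mathcal P_s}\mathrm E\,\mathcal E(\hat I)\le C\psi_s .
$$

*At the excluded values, the same holds with a factor $\log^5N$ on the right. All statements remain true if $\mathcal E(\hat I)$ is replaced by $\mathrm E_X\{(\hat f_L-f_L^*)^2+(\hat f_U-f_U^*)^2\}$.*

**Corollary 1.** *If $s=1$ and $\rho<3$, then $\psi_1\asymp\min\{\delta_\mu^{4/3},N^{-2/(3+\rho)}\}$. For any $s\ge1$ and $\rho<2$, the rate $\psi_s$ has order (2) in each of four cases: $2\theta<\rho<2-2\theta$; $\delta_\mu=1$; $\delta_e=0$; $\delta_e\ge1$.*

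To illustrate, take $s=2$, $\beta=d$, $\delta_\mu=N^{-r_\mu}$ and $\delta_e=N^{-r_e}$. The table gives the exponent of $1/N$.

| $(r_\mu,r_e)$ | Bound (1) | Minimax risk over $\mathcal P_2$ |
|---|---|---|
| $(0,0)$ | $0$ | $1/2$ |
| $(1/8,1/8)$ | $1/4$ | $27/50$ |
| $(1/4,0)$ | $1/4$ | $11/20$ |
| $(0,1/4)$ | $1/4$ | $4/7$ |

The first row equals the exponent for $s=1$, so smoothness in the dose brings no gain without nuisance information. The other rows share one value of $\delta_\mu\delta_e$ and have three different rates. No bound that depends on the errors only through their product can therefore be sharp. In this example, the exponent is at least $4/7$ exactly when $r_e+2r_\mu/5\ge3/14$ or $r_\mu\ge5/14$.

## 5 Concluding Remarks

We have determined how the two nuisance errors limit the learning of a two-sided PDI. The results give the minimax rate in the settings of both theorems of PCY, and extend the second to every smoothness in the dose.

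The results are statistical, and we have not studied the estimators numerically. Both search exponentially large sets and use $\beta$ and the model constants. Algorithm 1 also uses $s$, while $\hat I_{\rm ERM}$ uses an upper bound on the outcome error. Efficient computation, the exact logarithms at the excluded values of $\rho$, and the sharp rate for $s>1$ without (R3) are not settled here.

# Appendix

## A Details of the Main Paper

### A.1 Excess Risk and Endpoint Error

Every point of $I\triangle I'$ lies between the two lower endpoints or between the two upper endpoints. Since $g$ vanishes at the true endpoints,

$$
|I\triangle I'|\le2D(I,I'),\qquad |g|\le L\,D(I,I^*)\ \text{ on }I\triangle I^*.\tag{5}
$$

Now assume (R3), and let $I=[\ell,u]$. By symmetry, suppose that $D=D(I,I^*)=|\ell-f_L^*|$. Put $y=\min(D,\mathfrak b)\ge\mathfrak bD$. The set $I\triangle I^*$ contains $(f_L^*-y,f_L^*)$ if $\ell<f_L^*\le u$, and it contains $(f_L^*,f_L^*+y)$ otherwise. Hence

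$$
\tfrac12\underline L\mathfrak b^2\,\mathrm E_XD(I,I^*)^2\le\mathcal E(I)\le2L\,\mathrm E_XD(I,I^*)^2.\tag{6}
$$

The two losses in Theorem 2 are therefore equivalent.

### A.2 Existence of the Kernel

Take the uniform density on $[-\eta,\eta]$. Subtract the polynomial of degree at most $k$ on $[-1,1]$ that has integral zero and the same moments of orders $1,\dots,k$. This polynomial tends to zero uniformly as $\eta\to0$, so a small $\eta$ gives the required kernel.

### A.3 Evaluation of the Rates

Define $\Gamma(y)=y\log(e/y)$ for $0<y\le1$ and $\Gamma(y)=\log(ey)$ for $y\ge1$. Then $\Gamma$ is nondecreasing and $\Gamma(y)/y$ is nonincreasing.

*Proof of (3).* The choice $t=v=1$, $\kappa=N^{-1/2}$ shows that $\varphi\ge N^{-1/2}$. If $\rho\le1$, every feasible triple has $(\kappa vt^2)^2\le vt^{1-\rho}/N\le1/N$.

Let $\rho>1$. A number $r\in(0,1]$ equals $\kappa vt^2$ for a feasible triple if and only if

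$$
Nr^2\le\varepsilon^{1-\rho}\,\Gamma\big(\min(1,\varepsilon^2/r)\big)\quad\text{for some }\varepsilon\in[\max(r,r^2/\delta_\mu^2),1].\tag{7}
$$

For necessity, put $\varepsilon=vt$, so that $\kappa^2vt^3=r^2/\varepsilon$ and $v\le\varepsilon^2/r$. For sufficiency, take $v=\min(1,\varepsilon^2/r)$, $t=\varepsilon/v$ and $\kappa=r/(vt^2)$.

If $\rho<3$, the right side of (7) is maximized, up to a constant, at $\varepsilon=\max(\sqrt r,r^2/\delta_\mu^2)$. Solving for $r$ gives the second line of (3). The requirement $r\le\delta_\mu$ holds because $\delta_\mu\ge N^{-1/2}$. If $\rho\ge3$ and $\delta_\mu=1$, the maximum is at $\varepsilon=r$, and (7) reads $Nr^\rho\le\log(e/r)$. ∎

*Structure of $\mathcal U$.* Let $\gamma=\max(1,\rho)$. Let $\Lambda(v)=\log(e/v)$ if $\rho>1$ and $v\le1$, and $\Lambda(v)=1$ otherwise. Expanding $h^*$ gives $\mathcal U=\mathcal U'\cup\mathcal U''$. For $t\in(0,1]$, both sets require

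$$
v\le1,\qquad t^{2+1/s}v\le\delta_\mu^2.\tag{8}
$$

In addition, $\mathcal U'$ requires

$$
t^{2+1/s+\rho}v^\gamma\le\Lambda(v)/N,\tag{9}
$$

while $\mathcal U''$ requires, for both $\vartheta=0$ and $\vartheta=\theta$,

$$
t^{3+\rho}v^{\gamma+\vartheta/2}\le\delta_\mu^\vartheta\Lambda(v)/N,\qquad
t^{4+\rho}v^{\gamma+1+\vartheta}\le\delta_\mu^{2\vartheta}\delta_e^2\Lambda(v)/N.\tag{10}
$$

The pair $(N^{-s/(2s+1)},1)$ lies in $\mathcal U'$. Thus $\psi_s\ge N^{-2s/(2s+1)}$.

*Proof of Corollary 1.* The supremum over pairs with $v=1$ has order (2). Conversely, a constraint $t^pv^q\le Q$ or $t^pv^q\le Q\Lambda(v)$ with $p>2q$ implies

$$
(vt^2)^{p/2}\le Q\Lambda(v)v^{p/2-q}\le CQ .
$$

So $v=1$ is optimal up to a constant whenever all constraints other than $v\le1$ have $p>2q$.

If $s=1$, then $h^*=t$ and $\mathcal U=\mathcal U'$, which gives the first claim. If $\rho<2$, the only constraint in doubt is the second one in (10) with $\vartheta=\theta$. It has $p>2q$ when $2\theta<\rho<2-2\theta$, and it is redundant when $\delta_\mu=1$. When $\delta_e=0$, the set $\mathcal U''$ is empty. When $\delta_e\ge1$, we have $h^*=\min(t^{1/s},t/\lambda)$, so the constraints involving $\delta_e$ can be dropped without changing $\mathcal U$. ∎

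## B Proof

### B.1 Proof of Lemma 1

We quantize a multiscale expansion, in the manner of Birman and Solomjak (1967). Put $\varepsilon_j=2^{-j\beta}$. By Whitney's inequality (see DeVore and Popov, 1988), $f$ is within $C\varpi(f,2^{-j})$ in $L_1$ of a function that is a polynomial of coordinate degree at most $\lfloor\beta\rfloor$ on each dyadic cube of side $2^{-j}$. Taking differences gives $f=\sum_{j\ge0}f_j$, where $f_j$ is such a piecewise polynomial and $\|f_j\|_1\le C\varepsilon_j$.

Expand $f_j$ in rescaled monomials on each cube. There are $n\asymp\varepsilon_j^{-\rho}$ coefficients, and their $\ell_1$ norm is comparable to $n\|f_j\|_1$. Given $y_j>0$, round each coefficient toward zero to a multiple of $\varepsilon_j/y_j$. The result $\bar f_j$ satisfies

$$
\|\bar f_j\|_1+\|f_j-\bar f_j\|_1\le C\varepsilon_j,\qquad
\|f_j-\bar f_j\|_\infty\le\frac{C\varepsilon_j}{y_j},\qquad
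\log\#\{\bar f_j\}\le C\varepsilon_j^{-\rho}\Gamma(y_j).\tag{11}
$$

For the last bound, we count the vectors $\mathbf i\in\mathbb Z^n$ with $\|\mathbf i\|_1\le Cny$. Their number is at most

$$
\sum_{\mathbf i\in\mathbb Z^n}\Big(\frac y{1+y}\Big)^{\|\mathbf i\|_1-Cny}=(1+1/y)^{Cny}(1+2y)^n .
$$

Let $J$ be the first index with $\varepsilon_J\le vt$. Let $j^*=J$ if $\rho>1$, and otherwise let $j^*$ be the first index with $\varepsilon_{j^*}\le t$. Put

$$
p_j=(1+|j-j^*|)^{-2},\qquad y_j=C'\varepsilon_j/(tp_j),\qquad\Pi_{t,v}f=\sum_{j\le J}\bar f_j .
$$

For large $C'$ we have $|f-\Pi_{t,v}f|\le t/2+|\sum_{j>J}f_j|$. The last term has $L_1$ norm at most $Cvt$, which proves the approximation bound.

The log-cardinality is at most

$$
Ct^{-\rho}\sum_{j\le J}p_j^{-1}(\varepsilon_j/t)^{-\rho}\,\Gamma(\varepsilon_j/t).
$$

If $\rho\ne1$, the factor $(\varepsilon_j/t)^{-\rho}\Gamma(\varepsilon_j/t)$ decays geometrically in $|j-j^*|$. The sum is then at most a constant times its term at $j^*$, which gives $C\,\mathrm{Ent}(t,v)$. If $\rho=1$, the terms with $j\le j^*$ have a bounded sum. There are at most $C\log(e/v)$ other terms, each at most $C\log^3(e/v)$. ∎

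### B.2 Proof of Lemma 2

Fix $x$. Let $\Delta=\mu^*(\cdot,x)-\tilde\mu(\cdot,x)$. Let $\nu_\mu(x)$ and $\nu_e(x)$ be the $L_2[0,1]$ norms of $\Delta$ and of $(e^*-\hat e)(\cdot\mid x)$. We use the standard interpolation bounds

$$
\|\Delta\|_\infty\le C\nu_\mu^{2s/(2s+1)},\qquad\mathrm{Lip}(\Delta)\le C\nu_\mu^\theta.\tag{12}
$$

To verify them when $\nu_\mu>0$, put $y=\nu_\mu^{2/(2s+1)}\le1$ and take an interval of length $y$ containing a given dose $a$. On this interval, $\Delta$ has root mean square at most $y^s$, and it is within $Cy^s$ of its Taylor polynomial of degree $k$ at $a$. Equivalence of norms on polynomials gives $|\Delta(a)|\le Cy^s$ and, if $s>1$, $|\Delta'(a)|\le Cy^{s-1}$. If $s=1$, the Lipschitz bound is immediate.

Put $w(z,x)=\int K_h(a-z)(e^*/\hat e)\,da$. The bound on the negative part of $K$ gives $c_e/(2C_e)\le w\le C$. The conditional mean of the score is

$$
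w(z,x)g(z,x)+\int K_h(a-z)\frac{e^*}{\hat e}\{\Delta(a)-\Delta(z)\}\,da .
$$

By (12), the integral is bounded both by $C\nu_\mu^{2s/(2s+1)}$ and by $Ch\nu_\mu^\theta$. For a third bound, write $e^*/\hat e=1+(e^*-\hat e)/\hat e$. The first part contributes at most $Ch^s$, by the vanishing moments. The second contributes at most $Ch\nu_\mu^\theta\cdot h^{-1/2}\nu_e$, by Cauchy–Schwarz. We may therefore take

$$
B_h=C\min\big\{\nu_\mu^{2s/(2s+1)},\ h\nu_\mu^\theta,\ h^s+\sqrt h\,\nu_\mu^\theta\nu_e\big\}.
$$

Projection onto $\Sigma_s$ is a contraction, so positivity and (R2) give $\mathrm E\nu_\mu^2\le\delta_\mu^2/c_e$ and $\mathrm E\nu_e^2\le\delta_e^2/c_e$. Hence

$$
\mathrm E(\nu_\mu^2\mid G)\le C\min(1,\delta_\mu^2/v),\qquad\mathrm E(\nu_e^2\mid G)\le C\delta_e^2/v .
$$

Since $\theta<1$, the Jensen and Cauchy–Schwarz inequalities give (4). ∎

### B.3 Upper Bound in Theorem 1

Put $r=2\varphi$, so that $Nr^2\ge1$. We may assume $r\le1$, since $\mathcal E\le1$. Take $m=\min(1,\delta_\mu^2/r)$. Let $J$ be the largest index with $\varepsilon_J\ge r/m$, or $J=0$ if there is none. Then $r\le\varepsilon_J\le2^\beta r/m$ and $J\le C\log N$.

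**Step 1: The population loss.** Call $\{a:|\hat g(a,x)|\le m\}$ the band. Split $\int_{I\triangle I^*}|g|\,da$ into its part $\mathcal E_{\rm in}(I,x)$ on the band and its part $\mathcal E_{\rm out}(I,x)$ off the band. Up to a term free of $I$, the conditional mean of $\mathcal L(I;O)$ given $X=x$ is

$$
V(I,x)=\int_{I\triangle I^*}|g|\,\mathbf 1\{|\hat g|\le m\}\,e^*\,da+\mathrm{pen}(I,x).
$$

Let $Z(x)=\int|g-\hat g|\,\mathbf 1\{|g-\hat g|>m/2\}\,da$ if $m<1$, and $Z=0$ if $m=1$. By (R2), $\mathrm EZ\le2r/c_e$. For every subset $T$ of the band,

$$
\int_T|g|\le\tfrac32m|T|+Z,\qquad
\mathrm{cost}\le2\mathcal E_{\rm out}+Z,\qquad
\mathcal E_{\rm out}\le2\,\mathrm{cost}+Z.\tag{13}
$$

These are trivial if $m=1$. Otherwise, the first follows from the triangle inequality. For the other two, consider a dose off the band. If $|g-\hat g|\le m/2$, then $g$ and $\hat g$ have the same sign and agree within a factor of two. In any case, the integrands $g_-\mathbf 1_I+g_+\mathbf 1_{I^c}$ and $\hat g_-\mathbf 1_I+\hat g_+\mathbf 1_{I^c}$ differ by at most $|g-\hat g|$.

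By (5) and (13), we have $\mathcal E_{\rm in}(I^\sharp)\le\mathcal E_{\rm in}(I)+3mD(I,I^\sharp)+Z$ and $\mathcal E_{\rm out}(I^\sharp)\le2\,\mathrm{cost}(I^\sharp)+Z$. Therefore

$$
\mathcal E(I^\sharp)\le C\{\mathrm E_XV(I,X)+r\}.\tag{14}
$$

Next, take $I'=I$ and then $I'=I^*$ in the definition of the penalty. With $D=D(I,I^*)$, (5) and (13) give

$$
V(I,x)\le C\{\min(D^2,mD)+Z(x)\}.\tag{15}
$$

**Step 2: The candidates.** Suppose that $\rho\notin\{1,3\}$. We construct maps $\Pi_0,\dots,\Pi_J$ on $\mathcal B$, numbers $H_j$ and an index $j^*$ with four properties.

1. $\|\Pi_jf-\Pi_{j-1}f\|_1\le C\varepsilon_j$ for $j\ge1$.
2. $(\Pi_0f,\dots,\Pi_jf)$ takes at most $\exp(H_0+\dots+H_j)$ values.
3. $\varepsilon_jH_j\le CNr^2\,2^{-c|j-j^*|}$.
4. $f-\Pi_Jf$ is the sum of a function with squared $L_2$ norm at most $Cr$ and a function with $L_1$ norm at most $C\varepsilon_J$.

Because $r>\varphi$, when $\rho>1$ the inequality in (7) fails for every $\varepsilon\in[r/m,1]$.

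If $\rho\le1$ or $\varepsilon_J^2\ge r$, take $\Pi_j=\Pi_{\varepsilon_j,1}$ and $H_j=C\varepsilon_j^{-\rho}$. Lemma 1 gives properties 1, 2 and 4. Property 3 holds with $j^*=0$ if $\rho<1$ or $J=0$. Otherwise it holds with $j^*=J$, by the failure of (7) at $\varepsilon_J$.

In the remaining case, $\rho>1$ and $r/m\le\varepsilon_J<\sqrt r$. Let $j^*$ be the first index with $\varepsilon_{j^*}\le\sqrt r$ if $\rho<3$, and let $j^*=J$ if $\rho\ge3$. Take $\Pi_jf=\sum_{i\le j}\bar f_i$, with $y_i=\varepsilon_i^2/(rp_i^2)$ and $p_i=(1+|i-j^*|)^{-2}$. By (11), $\|f_i-\bar f_i\|_2^2\le Crp_i^2$. Properties 1, 2 and 4 follow, with

$$
\varepsilon_jH_j=Cp_j^{-2}F(\varepsilon_j),\qquad F(\varepsilon)=\varepsilon^{1-\rho}\Gamma(\varepsilon^2/r).
$$

The failure of (7) gives $F(\sqrt r)\le Nr^2$ and $F(\varepsilon_J)\le Nr^2$. The sequence $F(\varepsilon_j)$ decays geometrically away from $j^*$, so property 3 holds.

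For $\rho\in\{1,3\}$, the same constructions satisfy property 3 with $(J+1)^4$ in place of $2^{-c|j-j^*|}$. In every case, the candidates are the rules formed from pairs in the range of $\Pi_J$. By (15) and property 4, one candidate has $\mathrm E_XV\le C(r+m\varepsilon_J)\le Cr$.

**Step 3: The stochastic error.** The loss is bounded, and the penalty is $m$-Lipschitz with respect to $D$. Hence $\mathrm E\{\mathcal L(I)-\mathcal L(I')\}^2\le C\,\mathrm E_XD(I,I')$. Telescope each candidate along $\Pi_0,\dots,\Pi_J$, and apply Bernstein's inequality with a union bound to each link. With $\bar H_j=1+\sum_{i\le j}H_i$,

$$
\begin{aligned}
\mathrm E\max_I|(\mathbb P_N-P)\mathcal L(I)|
&\le C\sum_{j\le J}\bigg\{\sqrt{\frac{\varepsilon_j\bar H_j}N}+\frac{\bar H_j}N\bigg\}\\
&\le\frac C{\sqrt N}+C\sum_{i\le J}\bigg\{\sqrt{\frac{\varepsilon_iH_i}N}+(J+1-i)\frac{H_i}N\bigg\}\le Cr .
\end{aligned}
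$$

The last step uses property 3 and its consequence $H_i/N\le Cr\varepsilon_J/\varepsilon_i$. For $\rho\in\{1,3\}$, the bound is $Cr\log^4N$. The same bounds hold for the expectation of $\mathrm E_XV(\check I,X)$, and (14) completes the proof. ∎

### B.4 Upper Bound in Theorem 2

Define $\overline{\mathcal U}$ like $\mathcal U$, with $\overline{\rm Ent}$ in place of $\mathrm{Ent}$. The function $h^*$ is nondecreasing in $v$, and $\mathrm{Ent}$ is nonincreasing in $v$. Both sets are therefore closed under decreasing $v$.

**Step 1: One grid pair.** We show that if $(t,v)\notin\overline{\mathcal U}$, then with probability at least $1-N^{-2}$,

$$
P_X\{D(\hat I_{t,v},I^*)>5t\}\le Cv.\tag{16}
$$

For such a pair, either $vt^{2+1/s}>\delta_\mu^2$ or $h_0<h^*\le1$.

Suppose that $h_0>1$, so the first alternative holds. Where $\|\Delta\|_\infty<\underline Lt/2$, the set defining $\tilde I_t$ lies in $I^*$ and contains $f_L^*+t$ and $f_U^*-t$. By (12) and Markov's inequality, the other values of $x$ have mass at most $C\delta_\mu^2t^{-2-1/s}\le Cv$. This gives (16).

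Suppose now that $h_0\le1$. Lemma 1 supplies $I^\circ=[\ell^\circ,u^\circ]\in\mathcal N_{t,v}$ such that $D^\circ=D(I^\circ,I^*)$ satisfies

$$
\mathrm E_X[D^\circ\mathbf 1\{D^\circ>t\}]\le Cvt.\tag{17}
$$

Fix another candidate $I=[\ell,u]$. Put $G=G(I^\circ,I)$, $\pi=P_X(G)$ and $W=W(I^\circ,I)$.

Consider $x\in G$ with $D^\circ(x)\le t$. Then $u^\circ-\ell^\circ\ge2\mathfrak b-2t\ge4t$. We claim that some probe of $I^\circ$ is contested. If neither inner probe is contested, then

$$
\ell<\ell^\circ+4t\le u^\circ,\qquad u>u^\circ-4t\ge\ell^\circ .
$$

If neither outer probe is contested either, these inequalities force $\ell>\ell^\circ-4t$ and $u<u^\circ+4t$. This contradicts $x\in G$.

At such an $x$, we have $\sigma_{I^\circ}(z)g(z,x)\ge0$ for every $z$. Each probe of $I^\circ$ lies at distance between $t$ and $3t\le\mathfrak b$ from a true endpoint, so there $\sigma_{I^\circ}g\ge\underline Lt$. At an arbitrary $x$, a negative value of $\sigma_{I^\circ}(z)g(z,x)$ requires $z\in I^\circ\triangle I^*$, so $\sigma_{I^\circ}g\ge-LD^\circ$ by (5). There are at most eight probes. Lemma 2 therefore gives

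$$
\mathrm E(W\mid X)\ge\mathbf 1_G\big[ct-CD^\circ\mathbf 1\{D^\circ>t\}-CB_h\big].
$$

Assume that $\pi\ge C_1v$, where $C_1\ge1$. If $h_0<h^*$, the last two bounds in (4) give $\mathrm E(B_h\mid G)\le C\sqrt{c_1}\,t$. If $vt^{2+1/s}>\delta_\mu^2$, the first bound, applied with $C_1v$, gives $\mathrm E(B_h\mid G)\le CC_1^{-s/(2s+1)}t$. For small $c_1$ and large $C_1$, these bounds and (17) yield $\mathrm EW\ge ct\pi/2$.

Also, $|W|\le C/h$ and $\mathrm EW^2\le C\pi/h$. Bernstein's inequality gives

$$
\Pr(\mathbb P_1W\le0)\le\exp(-c'Nht^2\pi)\le\exp(-c'c_1C_1\overline{\rm Ent}).
$$

Since $\log|\mathcal N_{t,v}|+\log N\le C\,\overline{\rm Ent}$, we can enlarge $C_1$ and take a union bound. We also apply Bernstein's inequality to the indicators of the sets $G(I^\circ,I)$, using $\overline{\rm Ent}/N\le v$. With probability at least $1-N^{-2}$, every candidate $I$ then satisfies

$$
\mathbb P_1W\le0\ \Rightarrow\ \pi<C_1v,\qquad\mathbb P_1G\le2\pi+Cv,\qquad\pi\le2\,\mathbb P_1G+Cv .
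$$

On this event, the criterion in Algorithm 1 is at most $Cv$ at $I^\circ$, and hence at $\hat I_{t,v}$. By antisymmetry, one of these two rules is counted in the criterion of the other. Thus $G(I^\circ,\hat I_{t,v})$ has empirical mass, and hence true mass, at most $Cv$. Finally, (17) gives $P_X(D^\circ>t)\le Cv$, which proves (16).

**Step 2: Selection of $v$.** Let $\bar v(t)$ be the smallest grid value with $(t,v)\notin\overline{\mathcal U}$, or $1$ if there is none. With probability at least $1-C/N$, (16) holds for all grid pairs with $v\ge\bar v(t)$.

Condition on the first half of the sample. With probability at least $1-C/N$, for every set used in step 2 of the algorithm, each of its $\mathbb P_2$-mass and its $P_X$-mass is at most twice the other plus $CN^{-1}\log N$. For large $C_2$, the value $\bar v(t)$ then passes the test. The selected value is no larger, so its rule was compared with $\hat I_{t,\bar v(t)}$. It follows that

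$$
P_X\{D(\hat I_t,I^*)>15t\}\le C\{\bar v(t)+N^{-1}\log N\}.
$$

**Step 3: Selection of $t$.** Suppose that $D(\hat I_{t_i},I^*)\le15t_i$ at $x$ for all $i\le j$. The index selected at $x$ is then at least $j$, and

$$
D(\hat I,I^*)\le15t_j+45\sum_{i>j}t_i\le60t_j .
$$

Considering the first index at which accuracy fails, we obtain

$$
D(\hat I,I^*)^2\le CN^{-2}+C\sum_jt_j^2\,\mathbf 1\{D(\hat I_{t_j},I^*)>15t_j\}.
$$

Since $D\le1$, Step 2 and (6) give

$$
\mathrm E\,\mathcal E(\hat I)\le CN^{-1}\log N+C\sum_jt_j^2\,\bar v(t_j).\tag{18}
$$

**Step 4: Summation.** Let $v^*(t)=\sup\{v:(t,v)\in\mathcal U\}$. Either $\bar v(t)\le1/N$ or $(t,\bar v(t)/2)\in\overline{\mathcal U}$.

Let $\rho\ne1$ and $(t,v)\in\overline{\mathcal U}$. If $\mathrm{Ent}(t,v)\ge\log N$, then $(t,v/2)\in\mathcal U$. Otherwise $t^{-\rho}<\log N$, and $h^*\ge t$ gives $vt^2\le2(\log N)^{1+1/\rho}/N$. Terms of this size are negligible, because $\psi_s\ge N^{-2s/(2s+1)}$. Hence (18) is at most

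$$
C\psi_s+C\sum_jt_j^2v^*(t_j).
$$

If $\rho=1$, then $(t,v)\in\overline{\mathcal U}$ implies $(t,v/\log^4N)\in\mathcal U$, and the same bound holds with a factor $\log^4N$. The sum has $O(\log N)$ terms, each at most $\psi_s$. This proves the claim at the excluded values of $\rho$.

For all other $\rho$, we remove the logarithm. Each constraint in (8)–(10) has the form $t^pv^q\le Q$ or $t^pv^q\le Q\Lambda(v)$, and the exclusions ensure that $p\ne2q$. We ignore $\mathcal U''$ if $\delta_e=0$. Each constraint is then equivalent to $v\le V(t)$ for a positive function $V$. Since $1\le\Lambda(v')/\Lambda(v)\le C_\eta(v/v')^\eta$ for $v'\le v$ and every $\eta>0$,

$$
c_\eta(t'/t)^{p/(q+\eta)}\le V(t)/V(t')\le(t'/t)^{p/q}\qquad(t<t').
$$

For either of $\mathcal U'$ and $\mathcal U''$, let $F_+(t)$ and $F_-(t)$ be the minima of $t^2V(t)$ over its constraints with $p<2q$ and $p>2q$, respectively. For small $\eta$ we get

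$$
F_+(t)\le(t/t')^cF_+(t'),\qquad F_-(t')\le C(t/t')^cF_-(t)\qquad(t<t').
$$

The contribution of that set to the sum is $\sum_j\min(F_+,F_-)(t_j)$. The terms with $F_+\le F_-$ sum to at most $C$ times the one with the largest $t_j$. The other terms sum to at most $C$ times the one with the smallest $t_j$. Each term is at most $\psi_s$, so the total is at most $C\psi_s$. ∎

### B.5 Lower Bounds in Theorems 1 and 2

We assume that $c_e<1<C_e$ and $\bar p,M\ge2$. We also assume that there is an infinitely differentiable reference curve $\mu_0:[0,1]\to(0,1)$ with three properties:

- It satisfies Assumptions 3–4 and (R4) with constants $2c_\mu$ and $L/2$.
- Its PDI $[\ell_0,u_0]$ has length at least $4\mathfrak b$.
- It has $|\mu_0'|\ge2\underline L$ within distance $2\mathfrak b$ of each endpoint.

For Theorem 1, take $s=1$ and any $\mathfrak b,\underline L>0$ for which this holds. Write $g_0=\mu_0-\alpha$.

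We use two published facts.

- **Packing** (Massart, 2007, Lemma 4.10). If $1\le n_1\le n_0/4$, there is a family $\Omega$ of $n_1$-subsets of $\{1,\dots,n_0\}$ whose pairwise symmetric differences exceed $n_1/2$, with $\log|\Omega|\ge0.2\,n_1\log(n_0/n_1)$.
- **Fano's method** (Tsybakov, 2009, Theorem 2.5). Let $P_0,\dots,P_n$, with $n\ge2$, have parameters at pairwise distance at least $2\sigma$, and let $\mathrm{KL}(P_j\|P_0)\le(\log n)/10$ for all $j$. Then every estimator errs by at least $\sigma$ under some $P_j$, with probability at least an absolute constant $c_0>0$.

We first prove the bound in Theorem 2. Fix $(t,v)\in\mathcal U$, and set $\hat\mu=\mu_0$ and $\hat e=1$. Let $\eta>0$ be a small constant.

**Step 1: The endpoints.** Put $(v_1,v_2)=(v,1)$ if $\rho\le1$, and $(v_1,v_2)=(1,v)$ otherwise. Let $X$ have density $v_1$ on $[0,1/2]^d$ and constant density, necessarily at most $2$, elsewhere.

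Divide $[0,1/2]^d$ into $n_0$ equal cubes, where $n_0$ is the smallest $d$th power that is at least $8(v_2t)^{-\rho}$. Put $n_1=\lfloor v_2n_0/4\rfloor\ge2$. The packing has $\log|\Omega|\ge c\,\mathrm{Ent}(t,v)$.

Let $b_i$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to be supported inside cube $i$. For $\omega\in\Omega\cup\{\emptyset\}$, define

$$
\tau_\omega=\eta^2t\sum_{i\in\omega}b_i .
$$

The union $U_\omega$ of the selected cubes has mass at most $v$. For distinct indices,

$$
\|\tau_\omega-\tau_{\omega'}\|_{L_2(P_X)}^2\ge c\eta^4vt^2.\tag{19}
$$

Moreover,

$$
\varpi(\tau_\omega,y)\le C\eta^2tv_2\min(1,yn_0^{1/d})^{\lfloor\beta\rfloor+1}\le C\eta^2y^\beta ,
$$

so $\ell_0+\tau_\omega\in\mathcal B$.

**Step 2: The nuisance functions.** As in Robins et al. (2009), we perturb both functions with a common sign. We choose the perturbations so that their product cancels the effect of the endpoint shift outside a window of width $h^*$.

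Put $\zeta=\min(\mathfrak b,a_0)/8$. Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-\zeta,\zeta]$ and zero outside $[-2\zeta,2\zeta]$. With $\lambda=\lambda(v)$, define

$$
h_1=t^{1/s},\qquad h_2=\min(1,\delta_\mu^2/v)^{1/(2s+1)},\qquad h_3=\max\Big(\frac t\lambda,\frac{vt^2}{\lambda^2\delta_e^2}\Big).
$$

Then $\lambda=h_2^{s-1}$ and $h^*=\min(h_1,h_3)$. Also $h_1\le h_2\le1$, because $(t,v)\in\mathcal U$.

Let $\xi(x)\in\{-1,1\}$ be measurable. Outside $U_\omega$, set $(\mu,e)=(\mu_0,1)$. For $x\in U_\omega$, write $y=a-\ell_0-\tau_\omega(x)$ and $d_\omega(x)=g_0(\ell_0+\tau_\omega(x))$, and set

$$
\begin{aligned}
\mu(a,x)&=\mu_0(a)-d_\omega(x)\chi(y/h_1)+\xi(x)\,\eta\lambda\,y\,\chi\big(y/(2h_2)\big),\\
e(a\mid x)&=1+\xi(x)\,\frac{d_\omega(x)\chi(y/h_1)}{\eta\lambda\,y}\,\mathbf 1\{|y|\ge h_3\}.
\end{aligned}
$$

We check that the resulting law $P_{\omega,\xi}$ belongs to the model when $\eta$ is small. Note that $|d_\omega|\le L\eta^2t$. All perturbations are supported where $|a-\ell_0|\le5\zeta$. This region lies inside $(0,1)$, and $|g_0|<2c_\mu$ on it, so hormesis is preserved.

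The two perturbations of $\mu_0$ are fixed smooth functions rescaled to widths $h_1$ and $h_2$, with amplitudes at most $C\eta h_1^s$ and $C\eta h_2^s$. Their Hölder and Lipschitz norms are therefore at most $C\eta$. Hence (R4) holds, $\mu$ stays away from $0$ and $1$, and $\partial_a\mu\ge\underline L$ within $2\mathfrak b$ of $\ell_0$. Since $\mu=\alpha$ at $y=0$, the PDI is $[\ell_0+\tau_\omega,u_0]$ for every $\xi$, and (R3) holds.

The perturbation of $e$ is odd in $y$ and is bounded by $C\eta t/(\lambda h_3)\le C\eta$. Thus $e$ is a density satisfying Assumption 2. Finally, (R2) holds because

$$
\|\mu-\hat\mu\|_{L_2(P)}^2\le C\eta^2vh_2^{2s+1}\le\delta_\mu^2,\qquad
\|e-\hat e\|_{L_2(P)}^2\le\frac{C\eta^2vt^2}{\lambda^2h_3}\le\delta_e^2 .
$$

**Step 3: Averaging over the signs.** Let $\bar P_\omega$ be the law of one observation when $\xi(X)$ is a fair random sign. The average of $e$ is $1$. Because $\chi(y/(2h_2))=1$ on the support of $\chi(y/h_1)$, the average of $e\mu$ is

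$$
\mu_0(a)-d_\omega(x)\chi(y/h_1)\,\mathbf 1\{|y|<h_3\}.
$$

Consequently, for small $\eta$,

$$
\mathrm{KL}(\bar P_\omega^N\|\bar P_\emptyset^N)\le C\eta^4Nvt^2h^*\le C\eta^4\,\mathrm{Ent}(t,v)\le\tfrac1{10}\log|\Omega| .
$$

By Fano's method and (19), for every estimator there is an $\omega$ such that

$$
\|\hat f_L-\ell_0-\tau_\omega\|_{L_2(P_X)}^2\ge c\eta^4vt^2\tag{20}
$$

with $\bar P_\omega^N$-probability at least $c_0$.

The law $\bar P_\omega$ need not belong to the model, so we transfer (20) to one that does. Partition $[0,1]^d$ into $n$ equal cubes, and draw $\xi$ as independent fair signs on these cubes. Given that $X_1,\dots,X_N$ occupy distinct cubes, the mixture of the laws $P_{\omega,\xi}^N$ agrees with $\bar P_\omega^N$. Their total variation distance is thus at most $N^2/n$.

For large $n$, some $\xi$ therefore gives (20) probability at least $c_0/2$ under $P_{\omega,\xi}^N$. By (6), $\mathfrak M(\mathcal P_s)\ge cvt^2$. Taking the supremum over $\mathcal U$ completes the proof of Theorem 2. ∎

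**Step 4: Removing the slope condition.** Fix a triple $(\kappa,t,v)$ that is feasible for $\varphi$. Use Step 1, take $e=\hat e=1$, and put $g_\omega=g_0-d_\omega\chi(y/t)$. As in Step 2, the curve $\alpha+g_\omega$ is $L$-Lipschitz, satisfies (R3), and has PDI $[\ell_0+\tau_\omega,u_0]$.

Flatten these curves near the level $\alpha$ with the map

$$
T(q)=q-(1-\kappa)\max\{-c_\mu t,\min(q,c_\mu t)\},
$$

and set $\mu=\alpha+T(g_\omega)$ and $\hat\mu=\alpha+T(g_0)$. The map $T$ is $1$-Lipschitz and preserves signs. It satisfies $\kappa|q|\le|T(q)|\le|q|$ and $|T(q)-q|\le c_\mu$. Assumptions 3 and 4 therefore hold, with the same PDI.

Wherever $g_\omega\ne g_0$, both are at most $3L\zeta t\le c_\mu t$ in absolute value. Hence $\mu-\hat\mu=\kappa(g_\omega-g_0)$. Both $\|\mu-\hat\mu\|_{L_2(P)}^2$ and the one-observation divergence from the law with $\omega=\emptyset$ are then at most

$$
C\eta^4\kappa^2vt^3\le C\eta^4\min\{\delta_\mu^2,\ \mathrm{Ent}(t,v)/N\}.
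$$

For small $\eta$, (R2) holds and Fano's method again gives (20). The excess risk is at least $\kappa$ times the one computed from $g_\omega$, to which (6) applies. Thus $\mathfrak M(\mathcal P)\ge c\kappa vt^2$. Taking the supremum completes the proof of Theorem 1. ∎
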